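# FINITE-TIME GLOBAL CONVERGENCE OF THE M-PAST MINOR SUBSPACE TRACKER FOR FORGETTING FACTORS NEAR ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The M-PAST algorithm of Douglas and Sun tracks an $m$-dimensional minor subspace of $\mathbb R^n$ in $O(mn)$ operations per sample. Its convergence theorem concerns an idealized differential equation. We show that the initial condition used in the proof of that theorem is insufficient, and we prove a finite-time theorem for the stochastic recursion itself. We assume sub-Gaussian data with nondegenerate conditional second and fourth moments, a slowly drifting conditional covariance, and a fixed forgetting factor $1-\gamma$, with $\gamma$ polynomially small in the problem parameters. From every orthonormal start, and with no eigenvalue gap, the output power is then nearly minimal with high probability after $\gamma^{-1}\log(1/\gamma)$ samples, up to a polynomial factor. For i.i.d. data with a gap, we find the exact leading term of the steady-state error. We also prove that, with a suitably initialized gain, sufficiently small round-off errors in the subspace update do not accumulate over $\gamma^{-6}$ samples.

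## 1. INTRODUCTION

Minor subspace analysis (MSA) seeks an $m\times n$ matrix $W$ with orthonormal rows, $m<n$, that minimizes the power of $Wx$ for a random signal $x$. We call such matrices orthonormal. If $R=E\{xx^T\}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, two natural measures of error are

$$\mathcal E=\operatorname{tr}(WRW^T)-\sum_{j>n-m}\lambda_j,\qquad V=|WE_1|^2. \tag{1}$$

Here $|\cdot|$ is the Euclidean or Frobenius norm, $E_1$ holds the first $n-m$ eigenvectors, and $E_2$ will hold the rest. The excess power $\mathcal E$ is meaningful even when $\lambda_{n-m}=\lambda_{n-m+1}$.

Douglas and Sun [1] obtained their M-PAST algorithm from Yang's projection approximation subspace tracking (PAST) method [2], using Householder updates [3] and a self-stabilizing term [4]. Their analysis replaces the recursion by an ordinary differential equation (ODE) and assumes that the least-squares gain has its ideal value at all times. Yang's analysis of PAST [5] is also asymptotic. Global results exist for other subspace flows [6, 7], and small-step error formulas exist for gradient rules [8]. Belomestny and Krymova [9] give finite-sample bounds for a constrained version of PAST. That method is an orthogonal iteration on the sample covariance, and their bounds require a warm start, a gap, and no forgetting.

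Much more is known about Oja's rule, which has sharp finite-sample bounds for stationary data [10]–[13]. Bienstock et al. [14] treat drifting covariances, assuming a random start and a gap at all times. The subspace produced by Oja's rule is the image of the initial one under a product of independent matrices, and M-PAST has no such representation. Results on escape from saddle points by noise [15, 16] have been extended to adaptive gains by Staib et al. [17]. There the gain adapts much faster than the coefficients, whereas in M-PAST the two adapt at the same speed.

In this paper, we analyze the full M-PAST recursion with a fixed forgetting factor near one, under the moment and slow-drift assumptions of Section 4. Our main theorem holds from every orthonormal initial matrix, saddle points included, and it permits the eigenvalues to cross. To our knowledge, it is the first finite-sample guarantee for M-PAST. It needs neither the warm start of [9], the random start of [14], nor the gap required by both. Two further theorems give the steady-state error and the effect of round-off. Our constants are polynomial in the dimension and the conditioning, with large exponents that we do not compute. We do not claim better constants than those known for Oja's rule.

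## 2. THE M-PAST ALGORITHM

Let $\lambda=1-\gamma$ be the forgetting factor, and let $R_{yy}(0)$ be positive definite. With $x=x(k)$ and $W=W(k-1)$, the algorithm computes

$$y=Wx,\qquad u=W^Ty,\qquad e=x-u, \tag{2}$$

$$R_{yy}(k)=\lambda R_{yy}(k-1)+yy^T,\qquad g=R_{yy}^{-1}(k)y,\qquad z=(WW^T)^2g, \tag{3}$$

$$W(k)=W-\frac{zx^T-g\{u^T-\frac12|e|^2z^TW\}}{1+\frac14|e|^2|g|^2}. \tag{4}$$

The vector $g$ is the Kalman gain. Equations (19)–(20) of [1] have a plus sign inside the braces. This is a misprint: the derivation given there produces the minus sign, which is needed to preserve orthonormality.

Indeed, suppose that $WW^T=I$, and put $v=e+\frac12|e|^2W^Tg$. Then $z=g$, $Wv=\frac12|e|^2g$, and $|v|^2=|e|^2(1+\frac14|e|^2|g|^2)$. Hence (4) becomes

$$W(k)=W\left(I-2vv^T/|v|^2\right), \tag{5}$$

with $W(k)=W$ if $e=0$. Orthonormality is thus preserved for every value of $g$.

## 3. THE ASSOCIATED ODE

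For a fixed $R\succ0$ with $\lambda_{n-m}>\lambda_{n-m+1}$, the equation studied in [1] is

$$dW/dt=W-(WW^T)^2(WRW^T)^{-1}WR. \tag{6}$$

Theorem 1 of [1] asserts convergence to the minor subspace. Its proof assumes that $W(0)E_2$ is nonsingular and claims that $W(t)E_2$ stays nonsingular. Theorem 2 of [1] asserts that orthonormality is locally stable. The second assertion holds globally, but the first needs correction.

**Proposition 1:** *(a) If $W(0)$ has rank $m$, then along (6)*

$$W(t)W^T(t)=\left[I+e^{-2t}\left([W(0)W^T(0)]^{-1}-I\right)\right]^{-1}.$$

*(b) For $R=\operatorname{diag}(4,3,2,1)$ and $m=2$, there is an orthonormal $W(0)$ with $W(0)E_2$ nonsingular whose trajectory does not converge to the minor subspace.*

The proof is in the Appendix. We show next that the noise in the actual recursion removes all exceptional orthonormal starts.

## 4. ANALYSIS

Let $E_k$ denote expectation given the history up to time $k$, and set $R(k)=E_k\{x(k+1)x^T(k+1)\}$. The errors $\mathcal E(k)$ and $V(k)$ are those of $W(k)$ relative to $R(k)$. Throughout, $c$ is a sufficiently large absolute constant. We assume that there are numbers $\sigma,L>0$ and $\beta\ge0$ such that, almost surely for all $k$:

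1. $R(k)\succeq\sigma^2I$ and $E_k\exp\left(|x(k+1)|^2/(L\sigma^2)\right)\le2$;
2. $E_k\{(a^Tx(k+1))^2(b^Tx(k+1))^2\}\ge\sigma^4/L$ for every orthonormal pair $a,b$; and
3. $0<\gamma\le L^{-c}$ and $|R(k+1)-R(k)|\le\beta\sigma^2$, where $\beta\le L^{-c}\gamma^{3/2}$.

The first two assumptions remain true when $L$ is increased. They cover independent Gaussian vectors, as shown in Section 5, but not all wide-sense stationary processes. Some condition like the second is necessary. If every sample is a multiple of a vector in a fixed eigenbasis, and the rows of $W(0)$ belong to that basis, then $W(k)$ never moves.

Define

$$k_*=\gamma^{-1}\left[\log\left(1+\gamma|R_{yy}(0)|/\sigma^2\right)+L^c\log(1/\gamma)\right]. \tag{7}$$

The following three theorems are proved in the Appendix.

**Theorem 1:** *Under Assumptions 1–3, for every orthonormal $W(0)$, every $R_{yy}(0)\succ0$, and every $k\ge k_*$,*

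$$\Pr\{\mathcal E(k)>\sigma^2/L\}\le\gamma^8. \tag{8}$$

**Theorem 2:** *In the setting of Theorem 1, suppose also that $\lambda_{n-m}-\lambda_{n-m+1}\ge\sigma^2/L$ at all times.*

*(a) For $k\ge k_*$, we have $E\{V(k)\}\le L^c\gamma$.*

*(b) Let the data be i.i.d., and let $\mu_{ij}=E\{x_i^2x_j^2\}$ in an orthonormal eigenbasis of $R$. For $k\ge k_*$,*

$$\Big|E\{V(k)\}-\frac\gamma2\sum_{i\le n-m<j}\frac{\mu_{ij}}{\lambda_j(\lambda_i-\lambda_j)}\Big|\le L^c\gamma^{3/2}, \tag{9}$$

$$\Big|E\{\mathcal E(k)\}-\frac\gamma2\sum_{i\le n-m<j}\frac{\mu_{ij}}{\lambda_j}\Big|\le\sigma^2L^c\gamma^{3/2}. \tag{10}$$

*(c) Let the data be i.i.d., with $\sigma^2I\preceq\gamma R_{yy}(0)\preceq L\sigma^2I$ and $V(0)\ge\frac12$. Then $E\{V(k)\}\ge\sqrt\gamma$ for all $k\le L^{-c}\gamma^{-1}\log(1/\gamma)$.*

Part (c) shows that the settling time in (a) and (b) has the correct order in $\gamma$. For small $\beta>0$, choosing $\gamma=(L^c\beta)^{2/3}$ in (a) gives a root-mean-square subspace error of order $\beta^{1/3}$. This is the minimax exponent found in [14] for spiked covariances.

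**Theorem 3:** *Let Assumptions 1–3 hold, with $\sigma^2I\preceq\gamma R_{yy}(0)\preceq L\sigma^2I$. Suppose that (2)–(3) are exact, and that at each step an error of norm at most $\omega>0$, depending arbitrarily on the history so far, is added to (4). Put $A(k)=W(k)W^T(k)-I$, and assume that*

$$\omega/\gamma^2+|A(0)|\le\gamma^2\exp(-L^c).$$

*Then, with probability at least $1-\gamma$, both of the following hold. For all $k\le\gamma^{-6}$,*

$$|A(k)|\le\exp(L^c)\left(\omega/\gamma^2+e^{-\gamma k/2}|A(0)|\right). \tag{11}$$

*For all $k_*\le k\le\gamma^{-6}$, the orthonormal matrix nearest to $W(k)$ has $\mathcal E\le\sigma^2/L$.*

In this error model, $O(L^c+\log(1/\gamma))$ bits of accuracy therefore suffice without re-orthonormalization.

The proof of Theorem 1 uses two Lyapunov functions. The first combines the output power with the error in the gain, and it shows that the algorithm is close to equilibrium most of the time. The second is attached to a splitting of the spectrum and forces escape from every saddle that is wrongly ordered across that splitting. Only $n-1$ splittings need be considered, although the saddles may be exponentially many or form continua.

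## 5. EXAMPLES

*Gaussian data.* For i.i.d. zero-mean Gaussian vectors with $R\succ0$, take $\sigma^2=\lambda_n$ and $L\ge3\operatorname{tr}R/\lambda_n$. The exponential moment in Assumption 1 is at most $\prod_i(1-2\lambda_i/(3\operatorname{tr}R))^{-1/2}\le\sqrt3$. The fourth moment in Assumption 2 is at least $\lambda_n^2$. Since $\mu_{ij}=\lambda_i\lambda_j$, the leading terms in Theorem 2 are

$$E\{V\}\approx\frac\gamma2\sum_{i\le n-m<j}\frac{\lambda_i}{\lambda_i-\lambda_j},\qquad E\{\mathcal E\}\approx\frac{\gamma m}2\sum_{i\le n-m}\lambda_i. \tag{12}$$

The covariance simulated in [1] has eigenvalues near $2.288$, $0.549$, $0.153$ and $0.010$, with $m=2$ and $\gamma=0.00085$. For the performance factor $V/(2-V)$ used there, (12) predicts $-30.2$ dB, against a reported value of about $-29$ dB. This is only a consistency check, since that $\gamma$ lies outside the range of our proofs.

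*Singular or ill-conditioned data.* Adding white noise removes all dependence on the conditioning.

**Corollary 1:** *Let the data be i.i.d. with $E\exp(|x|^2/B)\le2$ and any $R\succeq0$. Add independent $\mathcal N(0,(B/n)I)$ vectors to the samples. Given $\varepsilon>0$, set $\sigma^2=B/n$, $L=\max\{8n,1/\varepsilon\}$ and $\gamma\le L^{-c}$. Then, from every orthonormal start, $\Pr\{\mathcal E(k)>\varepsilon B\}\le\gamma^8$ for each $k\ge k_*$.*

To see this, let $w$ be the added noise. It changes $R$ to $R+\sigma^2I$, which leaves $\mathcal E$ unchanged. Assumption 2 holds because $a^Tw$ and $b^Tw$ are independent. Assumption 1 follows from

$$E\,e^{|x+w|^2/(8B)}\le E\,e^{|x|^2/(4B)}\,E\,e^{|w|^2/(4B)}\le2^{1/4}2^{3/4}.$$

Theorem 1 now applies with $\beta=0$.

## 6. CONCLUSIONS

For nondegenerate sub-Gaussian data, slow drift, and a forgetting factor sufficiently near one, M-PAST attains nearly minimal output power from every orthonormal start, with no eigenvalue gap. For i.i.d. data with a gap, we have determined the leading term of its steady-state error and the order in $\gamma$ of its settling time. The sharp dependence on dimension and conditioning remains open, as does the case of strongly correlated inputs such as tapped delay lines.

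## 7. APPENDIX

### Proof of Proposition 1

(a) Multiplying (6) by $W^T$ gives $d(WW^T)/dt=2WW^T-2(WW^T)^2$, and the stated formula solves this equation. It confines $W$ to a compact set of rank-$m$ matrices, so the solution exists for all $t\ge0$.

(b) Let $W$ be orthonormal. Put $A_i=WE_i$, $G=A_1A_1^T$ and $\Sigma_i=A_iE_i^TRE_iA_i^T$. Then

$$dV/dt=2V-2\operatorname{tr}[(\Sigma_1+\Sigma_2)^{-1}\Sigma_1].$$

The trace is nonincreasing in $\Sigma_2$. It also equals $m-\operatorname{tr}[(\Sigma_1+\Sigma_2)^{-1}\Sigma_2]$, so it is nondecreasing in $\Sigma_1$. Since $\Sigma_2\preceq3(I-G)$ and $\Sigma_1\succeq3G$, it is at least $\operatorname{tr}G=V$. Thus $V$ never increases. Moreover, $A_2$ is nonsingular whenever $V<1$.

Let $\mathcal B_\pm$ be the set of orthonormal matrices whose trajectories reach $\{V<1,\ \pm\det A_2>0\}$. These two sets are relatively open and disjoint, and every trajectory that converges to the minor subspace lies in one of them.

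Let $\mathcal O_\pm$ be the set of orthonormal matrices with $\pm\det A_2>0$. It meets $\mathcal B_\pm$. It is connected, because its elements are the matrices $O(I+QQ^T)^{-1/2}[Q\ \ I]$ with $Q$ arbitrary and $O$ orthogonal of determinant $\pm1$. If (b) were false, we would therefore have $\mathcal O_\pm\subset\mathcal B_\pm$.

Now take the rows $(1,1,0,0)/\sqrt2$ and $(1,-1,1,1)/2$. The rows of $A_2$ are $(0,0)$ and $(\frac12,\frac12)$, and $[(WRW^T)^{-1}]_{12}=-2\sqrt2/69$. The first row of $dA_2/dt$ is therefore $(2\sqrt2/69)(1,\frac12)$. It follows that $\det A_2=0$ and $d(\det A_2)/dt=\sqrt2/138>0$. This trajectory passes from $\mathcal O_-$ to $\mathcal O_+$, so it would lie in both $\mathcal B_-$ and $\mathcal B_+$, a contradiction. □

### Notation and Three Lemmas

Rescale the data so that $\sigma=1$. Jensen's inequality gives $2\le n\le\operatorname{tr}R\le L$. The letter $C$ denotes numbers between $1$ and an absolute power of $L$. They may change from line to line but do not depend on $c$, which is chosen last.

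In a step from time $k$ to $k+1$, we write $x=x(k+1)$ and use $\Delta$ for increments. The symbol $O(a)$ now means a quantity of norm at most $Ca(1+|x|)^p$, with $p$ absolute. Its conditional moment of any fixed order $r$ is at most $Ca^r$. Put

$$\vartheta=\beta+\gamma^2\le2L^{-c/2}\gamma^{3/2},$$

$$S=\gamma R_{yy},\quad N=I-W^TW,\quad\Sigma=WRW^T,\quad F=WRN,\quad D=S-\Sigma,\quad q=|F|^2+|D|^2.$$

A time is *good* if $\frac12I\preceq S\preceq2LI$.

An index $\ell<n$ is *wide* at a given time if $\lambda_\ell-\lambda_{\ell+1}\ge\frac12L^{-5}$. Let $\Pi$ project onto the first $\ell$ eigenvectors. The Davis–Kahan theorem in the form of [18] gives $|\Delta\Pi|\le2\sqrt2\,|\Delta R|/(\lambda_\ell-\lambda_{\ell+1})$, so $\Delta\Pi=O(\beta)$ for a wide index.

Below, $\varphi$ is a matrix polynomial of bounded degree in $W,W^T,S,R,\Pi$ with coefficients at most $C$, or the trace of one. Whenever $\Pi$ occurs, statements about good times also require $\ell$ to be wide. Set $\Xi=-S^{-1}ye^T$. Let $d\varphi$ be the derivative of $\varphi$ with respect to $(W,S)$ in the direction $(\Xi,\,yy^T-S)$. Then $\dot\varphi:=E_k\,d\varphi$ is its derivative along

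$$\dot W=-S^{-1}F,\qquad\dot S=-D. \tag{13}$$

A coupled mean equation of this kind was used for PAST in [5].

**Lemma 1:** *(a) Every $k\ge k_0=\lceil\gamma^{-1}\log(4+4|S(0)|)\rceil$ is good with probability at least $1-\gamma^{10}$, and $E|S(k)|^8\le C$. If $I\preceq S(0)\preceq LI$, this holds for all $k\ge0$.*

*(b) At a good time, $\Delta\varphi=\gamma\,d\varphi+O(\vartheta)$.*

*(c) Fix an interval of at most $\gamma^{-9/8}$ times. Let $t(k)=O(\gamma)$ be scalars determined by the history up to $k+1$. With probability at least $1-\gamma^{10}$, the sum of $t(k)-E_kt(k)$ over every subinterval has magnitude at most $\gamma^{1/4}$.*

*Proof:* We use the following consequence of Burkholder's inequality [19]. For martingale differences $\xi_i$ and $p\ge2$,

$$\Big\|\max_j\Big|\sum_{i\le j}\xi_i\Big|\Big\|_p\le c_p\Big(\sum_i\|\xi_i\|_p^2\Big)^{1/2},$$

where $c_p$ depends only on $p$. We apply it entrywise with $p=80$.

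For (a), write

$$S(k)=\lambda^kS(0)+\gamma\sum_{i=1}^k\lambda^{k-i}\Sigma(i-1)+\gamma\sum_{i=1}^k\lambda^{k-i}[y(i)y^T(i)-\Sigma(i-1)]. \tag{14}$$

The last term has $p$-norm at most $C\sqrt\gamma$. Its Frobenius norm therefore exceeds $\frac14$ with probability at most $\gamma^{10}$. Now use $I\preceq\Sigma\preceq LI$ and $\lambda^{k_0}(1+|S(0)|)\le\frac14$.

For (b), we have $S+\Delta S\succeq\frac14I$ and $\Delta S=\gamma(yy^T-S)$. Hence $g=\gamma S^{-1}y+O(\gamma^2)$, and (4) gives $\Delta W=\gamma\Xi+O(\gamma^2)$. Taylor's formula completes the proof.

For (c), the maximal partial sum has $p$-norm at most $C\gamma^{7/16}$. Apply Markov's inequality. □

For scalar $\varphi$, apply (c) with $t=\Delta\varphi$ at good times and $t=0$ otherwise. The remainders in (b) contribute at most $C\gamma^{3/8}$. Thus, with probability at least $1-\gamma^{10}$,

$$\Big|\varphi(j)-\varphi(i)-\gamma\sum_{l=i}^{j-1}\dot\varphi(l)\Big|\le2\gamma^{1/4} \tag{15}$$

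whenever $i,\dots,j-1$ are good times of the interval. Lemma 1(b) and (15) also apply to $\mathcal E+\varphi$, since the eigenvalue sum in (1) changes by $O(\beta)$ per step.

**Lemma 2:** *There is a number $\eta\in[1/C,1]$ such that $U=\mathcal E+\eta|D|^2$ satisfies $0\le U\le C$ and $\dot U\le-q/C$ at good times.*

*Proof:* By (13), $\dot\Sigma=-S^{-1}FF^T-FF^TS^{-1}$. Hence $\dot{\mathcal E}\le-|F|^2/L$. The derivative of $|D|^2$ is $-2|D|^2-2\langle D,\dot\Sigma\rangle\le-2|D|^2+C|F|^2$. Take $\eta=1/(2LC)$. □

For an index $\ell$, define

$$G=W\Pi W^T,\qquad X=W\Pi N,\qquad H=N(I-\Pi)N.$$

Inserting $I=W^TW+N$ into $\Pi^2=\Pi$ and $R\Pi=\Pi R$ yields

$$G-G^2=XX^T,\qquad H-H^2=X^TX,\qquad GX=XH, \tag{16}$$

$$\Sigma G-G\Sigma=XF^T-FX^T,\qquad\Sigma X-XRN=GF-F+FH. \tag{17}$$

With $P=W^TW$, we have $2|F|^2=|PR-RP|^2$ and $2|X|^2=|P\Pi-\Pi P|^2$. Comparing entries in an eigenbasis of $R$ gives

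$$(\lambda_\ell-\lambda_{\ell+1})|X|\le|F|. \tag{18}$$

Call $\ell$ *unsettled* if both $G$ and $H$ have an eigenvalue of at least $\frac12$. Call a time *$\ell$-stalled* if it is good, $q\le q_0$, and $\ell$ is wide and unsettled.

**Lemma 3:** *There are $q_0\ge1/C$ and an integer $M$ with $\gamma^{-1}\le M\le C\gamma^{-1}\log(1/\gamma)$ such that any given $M$ consecutive times are all $\ell$-stalled with probability at most $\gamma^{10}$.*

*Proof:* Consider an $\ell$-stalled time, with $q_0\le1$ to be chosen. Put

$$X_+=GX,\qquad X_-=(I-G)X,\qquad T=SG-GS,\qquad h=|X|^2+|T|^2.$$

Then $h\le C$, and $|X|^2\le Cq$ by (18).

*Step 1: mean motion.* Since $\Xi=\Xi N$, differentiation gives

$$dG=\Xi X^T+X\Xi^T,\qquad dX=\Xi-\Xi H-G\Xi-X\Xi^TW. \tag{19}$$

Take expectations, and use (17) together with $GS^{-1}-S^{-1}G=S^{-1}TS^{-1}$. This gives

$$\dot X=S^{-1}(\Sigma X-XRN)+S^{-1}TS^{-1}F+XF^TS^{-1}W.$$

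We have $S^{-1}=\Sigma^{-1}+O(|D|)$. By (17) and (19), the matrices $\dot G$, $\Sigma G-G\Sigma$ and $G\Sigma^{-1}-\Sigma^{-1}G$ are all $O(|F||X|)$. Consequently,

$$\dot X_\pm=X_\pm-\Sigma^{-1}X_\pm RN+O(\sqrt{qh}),\qquad\dot T=-T+O(\sqrt{qh}). \tag{20}$$

*Step 2: $X_+$ expands and $X_-$ contracts.* By (16), $X_+=XH$ and $X_-=X(N-H)$. Each of the four matrices

$$X_+\Pi X_+^T,\qquad X_+^T(I-G)X_+,\qquad X_-(I-\Pi)X_-^T,\qquad X_-^TGX_-$$

thus contains two factors $X$ and a factor $G-G^2$ or $H-H^2$. All four are $O(|X|^4)$.

Write $a=\lambda_\ell$ and $b=\lambda_{\ell+1}$. We have $a\Pi+(I-\Pi)\preceq R\preceq bI+L\Pi$. Multiplying by $W$ and $W^T$ and inverting gives

$$b^{-1}I-LG\preceq\Sigma^{-1}\preceq a^{-1}I+(I-G).$$

Apply first the bounds on $R$ and then those on $\Sigma^{-1}$ to obtain

$$\operatorname{tr}(\Sigma^{-1}X_+RX_+^T)\le b\operatorname{tr}(X_+^T\Sigma^{-1}X_+)+C|X|^4\le\tfrac ba|X_+|^2+C|X|^4,$$

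$$\operatorname{tr}(\Sigma^{-1}X_-RX_-^T)\ge a\operatorname{tr}(X_-^T\Sigma^{-1}X_-)-C|X|^4\ge\tfrac ab|X_-|^2-C|X|^4.$$

Both $1-b/a$ and $a/b-1$ are at least $1/C$. For $0<\theta\le1$, define

$$Z=|X_+|^2-\theta\left(|X_-|^2+|T|^2\right).$$

Then $|Z|\le h$. Since $X=X_++X_-$ and $|X|^4\le C\sqrt q\,h$, equation (20) gives

$$\dot Z\ge(\theta/C-C\sqrt q)\,h. \tag{21}$$

*Step 3: the noise excites $X_+$.* By (16) and (19),

$$\Delta X_+=\gamma\,GS^{-1}ye^TH+O(\gamma|X|+\vartheta).$$

Let $r$ and $s$ be unit eigenvectors of $G$ and $H$ with eigenvalues at least $\frac12$. Then $s=Ns$, and

$$|GS^{-1}ye^TH|\ge\tfrac14\,|r^TS^{-1}Wx|\,|s^Tx|.$$

The vector $W^TS^{-1}r$ is orthogonal to $s$ and has norm at least $1/(2L)$. Assumption 2 therefore gives

$$E_k|\Delta X_+|^2\ge\gamma^2/(128L^3)-C\gamma^2q-C\vartheta^2.$$

For each $Y\in\{X_+,X_-,T\}$, we have $\Delta Y=O(\gamma)$ and

$$E_k\Delta|Y|^2=2\gamma\langle Y,\dot Y\rangle+E_k|\Delta Y|^2+O(\vartheta|Y|).$$

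Together with (21), these relations give

$$E_k\Delta Z\ge\gamma\Big(\frac\theta C-C\sqrt q\Big)h+\gamma^2\Big(\frac1{128L^3}-C\theta-Cq\Big)-C\vartheta\sqrt h-C\vartheta^2.$$

Choose $\theta$, and then $q_0$, to be sufficiently small negative powers of $L$. The last two terms have total magnitude at most $CL^{-c/2}\gamma(h+\gamma)$. For large $c$, we conclude that

$$E_k\Delta Z\ge\gamma(h+\gamma)/C_1,\qquad\Delta Z=O(\gamma\sqrt{h+\gamma}), \tag{22}$$

where $C_1$, like $C_2$ below, is a fixed constant of type $C$.

*Step 4: a supermartingale.* Let $w(\zeta)=\sqrt{1+\zeta^2}$ and $\psi(\zeta)=w(\zeta)-\zeta$. Then

$$\frac1{2w}\le\psi\le2w,\qquad\psi'=-\frac\psi w,\qquad\psi''=w^{-3}\le\frac{2\psi}w.$$

Also $w(\zeta)\le(1+|t|)\,w(\zeta+t)$ for all $t$. Taylor's formula now gives

$$\psi(\zeta+t)\le\psi(\zeta)\left[1-\frac{t-t^2(1+|t|)^3}{w(\zeta)}\right]. \tag{23}$$

Take $\zeta=Z/(K\gamma)$ and $t=\Delta Z/(K\gamma)$, with $K\ge1$. By (22),

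$$E_kt\ge\frac{h+\gamma}{C_1K},\qquad E_k\{t^2(1+|t|)^3\}\le\frac{C_2(h+\gamma)}{K^2}.$$

Set $K=2C_1C_2$. Since $w(\zeta)\le(h+\gamma)/\gamma$, inequality (23) yields $E_k\psi(\zeta+t)\le(1-\gamma/C)\psi(\zeta)$.

At stalled times, $\gamma/C\le\psi(\zeta)\le C/\gamma$. Iterating the last inequality, with the indicator that all times so far have been stalled, bounds the required probability by $C\gamma^{-2}(1-\gamma/C)^{M-1}$. A suitable $M$ makes this at most $\gamma^{10}$. □

Lemma 3 remains true if $q_0$ is decreased.

### Proof of Theorem 1

For each $\ell$, put $d_\ell=\min\{\operatorname{tr}G,\operatorname{tr}H\}$. Since $\operatorname{tr}H=\operatorname{tr}G-(\ell+m-n)$, we have $d_\ell=\operatorname{tr}G-\max\{0,\ell+m-n\}$. Summation by parts gives

$$\mathcal E=\sum_{\ell<n}(\lambda_\ell-\lambda_{\ell+1})\,d_\ell,\qquad0\le d_\ell\le m. \tag{24}$$

If $\ell$ is unsettled, then $d_\ell\ge\frac12$. Otherwise one of $G,H$ has all its eigenvalues below $\frac12$, and (16) gives $d_\ell\le2|X|^2$. For wide $\ell$, this is at most $Cq$. We take $q_0\ge1/C$ small enough that each quantity written as $Cq_0$ below is at most $1/(4L)$.

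Consider a window of $J$ consecutive blocks of $M$ times that ends at $k$, where $J\le C$ will be fixed shortly. For large $c$, the window begins after $k_0$ and has length at most $\gamma^{-9/8}$. Each eigenvalue moves by at most $\gamma^{3/8}$ within it. Hence every index either is wide throughout the window or has a gap of at most $2L^{-5}$ throughout.

By Lemmas 1 and 3, the following statements hold outside an event of probability $\gamma^8$:

- Every time in the window is good.
- Inequality (15) holds for $U$, for $q$, and for $\operatorname{tr}G$ at every index that is wide throughout.
- For no $\ell$ is an entire block $\ell$-stalled.

Indeed, fewer than $\gamma^{-2}$ events, each of probability at most $\gamma^{10}$, have been excluded. The rest of the argument is deterministic.

Lemma 2 and (15) give $\gamma\sum q\le C$ over the window. Since $|\dot q|\le C$, we also have

$$|q(j)-q(i)|\le C\gamma|j-i|+2\gamma^{1/4}.$$

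If $q>q_0$ somewhere in a block, then $q\ge q_0/2$ at $q_0/(C\gamma)$ or more times of that block. Such a block contributes at least $q_0^2/C$ to $\gamma\sum q$. Thus there are at most $C/q_0^2$ such blocks, a bound that does not depend on $J$. Taking $J$ larger than this, we obtain a block on which $q\le q_0$ throughout.

Let $\ell$ be wide throughout the window. At each time of this block, either $d_\ell\ge\frac12$ or $d_\ell\le Cq_0\le\frac14$. The latter occurs at least once, because the block is not entirely stalled. By (15), $d_\ell$ changes by less than $\frac14$ per step. Hence $d_\ell\le Cq_0$ on the whole block.

At any time $i$ of the block, (24) now gives $U(i)\le Cq_0+2L^{-3}$. A final use of Lemma 2 and (15) gives

$$\mathcal E(k)\le U(k)\le Cq_0+2L^{-3}+2\gamma^{1/4}\le1/L.\qquad\square$$

### Proof of Theorem 2

Take $\ell=n-m$, so that $V=\operatorname{tr}G=\operatorname{tr}H$. Call a time *regular* if it is good and $V\le\frac12$. We always have

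$$V/L\le\mathcal E\le LV,\qquad|X|^2\le V,\qquad|F|\le2L\sqrt V. \tag{25}$$

These bounds follow from (24), (16), and the identities

$$\mathcal E=\operatorname{tr}(R\Pi P)-\operatorname{tr}(R(I-\Pi)N),\qquad F=W\Pi RN+WR(I-\Pi)N.$$

At regular times, also $V\le2|X|^2\le C|F|^2$. The quantities $U$, $q$ and $V+|D|^2$ are then comparable within a factor $C$.

Apply Theorem 1 with $2L$ in place of $L$, enlarging $c$ as needed. With Lemma 1(a), it shows that every time after $k_0+C\gamma^{-1}\log(1/\gamma)$ is regular with probability at least $1-2\gamma^8$.

(a) At a regular time, first update $W$ and $S$. This changes $U$ by $\gamma\,dU+O(\gamma^2)$, where

$$dU=2\langle\Xi,F\rangle+2\eta\langle D,dD\rangle=O(\sqrt U).$$

Next update $R$. By its variational characterization, the eigenvalue sum in (1) changes by an amount between $\operatorname{tr}[\Delta R(I-\Pi-\Delta\Pi)]$ and $\operatorname{tr}[\Delta R(I-\Pi)]$. Since $|P-(I-\Pi)|=\sqrt{2V}$ and $\Delta\Pi=O(\beta)$, this second update changes $U$ by $O(\beta\sqrt U+\gamma^2)$. Moreover, $\beta\sqrt U\le L^{-c}(\gamma U+\gamma^2)$. Lemma 2 thus gives

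$$E_k\Delta U\le-\gamma U/C+C\gamma^2,\qquad\Delta U=O(\gamma\sqrt U+\gamma^2).$$

Expanding the square and applying Young's inequality, we obtain

$$E_k(U+\Delta U)^2\le(1-\gamma/C)U^2+C\gamma^3.$$

The event that time $k$ is not regular contributes at most $C\gamma^4$ to $E\,U^2(k+1)$, by the Cauchy–Schwarz inequality and Lemma 1(a). After a further $C\gamma^{-1}\log(1/\gamma)$ steps, therefore,

$$E\,U^2(k)\le C\gamma^2. \tag{26}$$

Since $V\le LU$, part (a) follows.

(b) Here we may take $\beta=0$. Work in the eigenbasis. Let $w_l$ be the columns of $W$, so that $P_{il}=w_i^Tw_l$, and let $e_l$ be the coordinates of $e$. Fix $i\le n-m<j$ and a regular time.

The leading diagonal block of $P$ and the trailing diagonal block of $N$ are positive semidefinite with trace $V$. Their Frobenius norms are therefore at most $V$. In particular, $w_i=O(\sqrt V)$ and $e_j=O(\sqrt V)$.

The $l$th column of $F$ is $F_l=(\lambda_lI-\Sigma)w_l$, and

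$$F_j=\sum_l(\lambda_j-\lambda_l)P_{lj}w_l=O(V).$$

Hence $\Sigma w_j=\lambda_jw_j+O(V)$ and $S^{-1}w_j=w_j/\lambda_j+O(V+|D|)$. By Lemma 1(b),

$$\Delta P_{ij}=-\gamma\left(e_i\,w_j^TS^{-1}y+e_j\,w_i^TS^{-1}y\right)+O(\gamma^2).$$

We have $E_k\{ye_l\}=F_l$, $e_i=x_i+O(\sqrt V)$ and $w_j^Ty=x_j-e_j$. With $\alpha=(\lambda_i-\lambda_j)/\lambda_j\in[L^{-2},L]$, it follows that

$$E_k\Delta P_{ij}=-\gamma\alpha P_{ij}+O(\gamma U+\gamma^2),$$

$$\Delta P_{ij}=-\gamma x_ix_j/\lambda_j+O(\gamma\sqrt U+\gamma^2).$$

Since $P_{ij}=O(\sqrt U)$, these give

$$E_k(P_{ij}+\Delta P_{ij})^2=(1-2\gamma\alpha)P_{ij}^2+\gamma^2\mu_{ij}/\lambda_j^2+O(\gamma U^{3/2}+\gamma^2\sqrt U+\gamma^3).$$

Take expectations. By (26), the remainder is $O(\gamma^{5/2})$, and irregular times contribute $O(\gamma^8)$. After another $C\gamma^{-1}\log(1/\gamma)$ steps, this linear recursion yields

$$E\,P_{ij}^2=\frac{\gamma\mu_{ij}}{2\lambda_j(\lambda_i-\lambda_j)}+O(\gamma^{3/2}).$$

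Finally, $P^2=P$, $N^2=N$ and the bounds on the diagonal blocks give

$$V=\sum_{i\le n-m<j}P_{ij}^2+O(V^2),\qquad\mathcal E=\sum_{i\le n-m<j}(\lambda_i-\lambda_j)P_{ij}^2+O(V^2).$$

Equations (9) and (10) now follow from (26).

(c) At good times, (25) gives $\dot V=-2\langle S^{-1}F,X\rangle\ge-CV$. By Lemma 1, for all $k\ge0$,

$$E\,V(k+1)\ge(1-C\gamma)E\,V(k)-C\gamma^2.$$

Hence $E\,V(k)\ge\frac12e^{-2C\gamma k}-\gamma$. This is at least $\sqrt\gamma$ when $k\le\log(1/\gamma)/(8C\gamma)$. □

### Proof of Theorem 3

Let $\widehat W$ be an orthonormal matrix nearest to $W$. The singular value decomposition shows that $|W-\widehat W|\le|A|$. We compute $N,\Sigma,F,D,U$ and the related quantities from $\widehat W$, and we add $|A|\le\gamma^2$ to the definition of a good time.

Fix $x$, and regard the change in $WW^T$ caused by (4) as a smooth function of $W$ and $g$. Its part that is linear in $g$ equals $-(Y+Y^T)$, where

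$$Y=(I+A)^2gy^T-gy^T(I+A)=2Agy^T-gy^TA+A^2gy^T.$$

At a good time, $g=O(\gamma)$. The remaining part and its derivative in $W$ are then $O(\gamma^2)$. By (5), that part vanishes at $\widehat W$ for every $g$, so it is $O(\gamma^2|A|)$. Since $E_k\{gy^T\}=\gamma I+O(\gamma|D|+\gamma^2)$, including the added error gives

$$\Delta A=O(\gamma|A|+\omega),\qquad E_k\Delta A=-2\gamma A+O\left(\gamma(\sqrt q+\gamma)|A|+\omega\right). \tag{27}$$

As $\omega\le\gamma^4$, we get $A+\Delta A=O(\gamma^2)$. Hence $\Delta\widehat W=\Delta W+O(\gamma^2)=\gamma\Xi+O(\gamma^2)$. Computing $y$ from $\widehat W$ instead of $W$ changes $\Delta S$ by only $O(\gamma^3)$. Thus Lemma 1(b), inequality (15), and Lemmas 2 and 3 all hold for $\widehat W$.

Put $a=\omega/\gamma^2$ and

$$\Phi=\log(|A|^2+a^2),\qquad\rho=\frac{|A|^2}{|A|^2+a^2},\qquad t=\frac{\Delta|A|^2}{|A|^2+a^2}.$$

Then $\Delta\Phi\le t$. At good times, (27) and $C\sqrt q\le1+C^2q$ give

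$$t=O(\gamma),\qquad E_kt\le-3\gamma\rho+C\gamma q+C\gamma^2.$$

Let $\tau$ be the first time that is not good. Divide $[0,\gamma^{-6}]$ into intervals of length $\lfloor\gamma^{-9/8}\rfloor$, the last possibly shorter. On each, apply (15) to $U$, and apply Lemma 1(c) to $t$, set to zero at times that are not good. Outside an event of probability $2\gamma^4$, each interval contributes at most $C$ to $\gamma\sum q$ before time $\tau$, and

$$\Phi(j)-\Phi(i)\le C\left(1+(j-i)\gamma^{9/8}\right)-3\gamma\sum_{l=i}^{j-1}\rho(l)$$

for all $i\le j\le\min\{\tau,\gamma^{-6}\}$.

Given $j$, let $i\le j$ be the last time with $|A|<a$, or let $i=0$ if there is none. Then $\rho\ge\frac12$ strictly between $i$ and $j$. Hence $\Phi(j)\le\Phi(i)+C-\gamma(j-i)$, which gives

$$|A(j)|^2\le2e^C\left(a^2+e^{-\gamma j}|A(0)|^2\right).$$

For large $c$, this proves (11), and therefore $|A(j)|\le\gamma^2$, for all $j\le\min\{\tau,\gamma^{-6}\}$.

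Next apply (14) with $WRW^T$ in place of $\Sigma$, discarding the martingale differences after time $\tau$. Before $\tau$, the eigenvalues of $WRW^T$ lie in $[1-\gamma^2,L(1+\gamma^2)]$. Outside a further event of probability $\gamma^4$, we therefore have $\frac12I\preceq S(j)\preceq2LI$ for all $j\le\min\{\tau,\gamma^{-6}\}$. Both conditions for a good time hold throughout this range, so $\tau>\gamma^{-6}$.

The proof of Theorem 1 now applies to $\widehat W$ at each $k\in[k_*,\gamma^{-6}]$. The total probability of failure is at most $3\gamma^4+\gamma^{-6}\gamma^8\le\gamma$. □
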